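\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\framebox{\emph{Step #1}.}\ }
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Sparsity and chattering in the optimal control of fractional diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

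\begin{document}
\maketitle

\begin{abstract}
We study the box constrained sparse optimal control problem for the spectral fractional Laplacian $(-\Delta)^s$ on a bounded convex domain of $\R^n$, with desired state $(-\Delta)^{-s}f$ and without Tikhonov term. We prove that the optimal control has bounded variation for every smooth $f$ if and only if $s\le1/2$. For $s>1/2$ and H\"older continuous $f$ we obtain a junction theorem in every dimension: at each boundary point of the singular set, either the control tends in the mean to zero or to a bound, or it is switched off and saturated on balls of proportional size at every small scale. The second alternative forces the total variation of the regularized controls to grow at least logarithmically. It occurs for an open and dense set, in a H\"older topology, of the data whose optimal control is not bang--off--bang. If $n\le4$, it occurs for every small sparsity parameter whenever $f$ is of class $C^1$, lies strictly between the bounds and has a simple zero.
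\end{abstract}

\noindent\textbf{Key words.} optimal control problem, sparse controls, fractional diffusion, singular controls, Fuller phenomenon, two--phase obstacle problem.

\noindent\textbf{AMS subject classifications.} 35R11, 35R35, 49J30, 49K20, 49N60.

\section{Introduction}

The subject of this work is the shape of sparse optimal controls for fractional diffusion. Let $\Omega\subset\R^n$, $n\ge1$, be a bounded convex domain, let $\calL=-\Delta$ with homogeneous Dirichlet conditions, and let $s\in(0,1)$. For $\nu>0$, $\sigma\ge0$ and $a<0<b$, we minimize
\begin{equation}\label{eq:J}
J_\sigma(u,z)=\frac12\|u-u_{\rm d}\|_{L^2(\Omega)}^2+\frac\sigma2\|z\|_{L^2(\Omega)}^2+\nu\|z\|_{L^1(\Omega)}
\end{equation}
subject to the \emph{state equation} and the \emph{control constraints}
\begin{equation}\label{eq:state}
\calL^su=z\ \text{ in }\Omega,\qquad a\le z\le b\ \text{ a.e. in }\Omega .
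\end{equation}
We write $u_{\rm d}=\calL^{-s}f$ and call $f\in L^\infty(\Omega)$ the \emph{datum}; it is the control that would track $u_{\rm d}$ exactly. The optimal control is denoted by $z_\sigma$, and $\bar z=z_0$. Two considerations lead us to study $\bar z$.
\begin{itemize}
\item Ot\'arola and Salgado \cite{OS} introduced \eqref{eq:J}--\eqref{eq:state} with $\sigma>0$, and based their error analysis on the regularity $z_\sigma\in H^1_0(\Omega)$. That regularity comes from the Tikhonov term. One would like to know how much of it survives as $\sigma\downarrow0$.
\item The $L^1$ cost is meant to tell where actuators should be placed \cite{Stadler}. Ideally $\bar z$ is \emph{bang--off--bang}, that is, $\bar z\in\{a,0,b\}$ a.e. In general it also takes intermediate, or \emph{singular}, values. One may still hope that the different regimes are separated by interfaces of finite area.
\end{itemize}

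The optimality system for $\bar z$ is a two--phase obstacle problem for $\calL^{2s}$. If $s>1/2$, this operator is nonlocal and has no maximum principle. Classical junction conditions are derived by differentiating the switching function until the control appears, and they assume that the singular control stays away from the bounds. Here the singular control depends on the whole solution, and there is no evident reason why it should do so. Moreover, nothing is known about the regularity of the junction.

For the Laplacian, the limit $\sigma\downarrow0$ and the sparse problem with $\sigma=0$ are analyzed in \cite{WW,Casas}, with emphasis on bang--off--bang solutions. Singular controls for partial differential equations are discussed in \cite{PBW}. The error analyses for fractional diffusion in \cite{OS,Otarola,BFOQ} assume $\sigma>0$; see \cite{OS26} for point sources. For ordinary differential equations, the accumulation of switchings at a singular arc was discovered by Fuller \cite{Fuller}. Junction conditions are given in \cite{MP}, and the stability of the phenomenon is proved in \cite{Kupka,ZB}. The two--phase obstacle problem for fractional operators of order less than two is studied in \cite{ALP}, and the one--phase problem for orders between two and four in \cite{DHP}. We are not aware of a published junction theorem for \eqref{eq:J}--\eqref{eq:state}.

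Our main contribution is to show that the answer to both questions changes at $s=1/2$. If $s\le1/2$ and $f$ is Lipschitz, then $z_\sigma$ is bounded in $BV(\Omega)$ uniformly in $\sigma\ge0$ (Theorem~\ref{thm:BV}). This follows from a classical $L^1$ contraction argument. For $s>1/2$ and $f\in C^\theta(\bar\Omega)$, with $0<\theta<2-2s$, we prove the following.
\begin{itemize}
\item \emph{Junction theorem} (Theorem~\ref{thm:junction}). Up to a null set, the singular values are taken on an open set $S$. At each point of $\partial S$, either $\bar z$ tends in the mean to $a$, $0$ or $b$, or the point is a \emph{Fuller point}: every small ball around it contains a ball of proportional radius where $\bar z$ vanishes, and another one where $\bar z$ is at a bound.
\item \emph{Sparsity creates Fuller points} (Theorem~\ref{thm:small}). If $n\le4$ and $f\in C^1(\bar\Omega)$ lies strictly between the bounds and has a simple zero, then $\bar z$ has Fuller points for all small $\nu>0$, although it equals $f$ when $\nu=0$.
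\item \emph{Fuller points are generic} (Theorem~\ref{thm:generic}). In every dimension, they exist for an open and dense subset of the data whose optimal control is not bang--off--bang. Here the data range over the closure of $C^\infty(\bar\Omega)$ in $C^\theta(\bar\Omega)$.
\item \emph{Lower bounds} (Theorem~\ref{thm:lower}). A single Fuller point implies that $\bar z\notin BV(\Omega)$, that the $L^1$ modulus of continuity of $\bar z$ is at least $ch|\log h|$, and that $\|\nabla z_\sigma\|_{L^1(\Omega)}\ge c|\log\sigma|$.
\end{itemize}
We do not prove matching upper bounds, nor density in the $C^\infty$ topology.

The mechanism is a mean value formula for $(-\Delta)^{2s}$. As one zooms in on a junction, a weighted average of the control increases while the control is predominantly off, and decreases while it is predominantly saturated. The average is thus repelled from both ends of its range, and neither phase can prevail. The sign that produces this repulsion is the one that destroys the maximum principle \cite{AJS}.

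Section~\ref{sec:pre} contains the linear tools. In section~\ref{sec:ocp} we recall the optimality conditions and treat $s\le1/2$. Section~\ref{sec:local}, the core of the paper, analyzes a localized optimality system. We return to the control problem in section~\ref{sec:chatter}, and derive the lower bounds in section~\ref{sec:approx}.

\section{Notation and preliminaries}\label{sec:pre}

We set
\[
\gamma=2s,\qquad m=4s,\qquad q=1+\tfrac1n .
\]
Functions on $\Omega$ are extended by zero, $B_r=B_r(0)$, and $v^\pm=\max\{\pm v,0\}$. The heat kernels of $\R^n$ and of $\calL$ are $h_t$ and $h^\Omega_t$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Fractional powers in $\Omega$ and in $\R^n$}

The space $\HH^r(\Omega)$ has the norm $\|\calL^{r/2}\cdot\|_{L^2(\Omega)}$. By $\A=(-\Delta)^\gamma$ we denote the Fourier multiplier $|\xi|^m$ on $\R^n$. It acts, in the sense of distributions, on functions with
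\[
\|v\|_*:=\int_{\R^n}|v(y)|(1+|y|)^{-n-m}\,dy<\infty .
\]
Up to an operator with smooth kernel, $\A$ is an elliptic pseudodifferential operator of order $m$. We use two standard consequences, in the Bessel potential spaces $H^{r,q}$ and in H\"older--Zygmund spaces \cite[Chapter 13]{Taylor}. First, interior regularity holds, with $\|v\|_*$ as lower order term. Second, $[\A,\eta]$ has order $m-1$ for $\eta\in C_c^\infty(\R^n)$, with bounds that involve finitely many derivatives of $\eta$.

If $1<\gamma<2$, then
\begin{equation}\label{eq:bala}
\lambda^\gamma=c_\gamma\int_0^\infty(e^{-t\lambda}-1+t\lambda)\frac{dt}{t^{1+\gamma}},\qquad c_\gamma=\frac1{\Gamma(-\gamma)}>0 .
\end{equation}
Consequently, for $x\notin\supp v$,
\begin{equation}\label{eq:kernel}
\A v(x)=\int k(x-y)v(y)\,dy,\qquad k(y)=c_\gamma\int_0^\infty h_t(y)\frac{dt}{t^{1+\gamma}}=\frac{c_{n,s}}{|y|^{n+m}} .
\end{equation}
If $\gamma<1$, the same formulas hold without the term $t\lambda$, but $c_\gamma<0$. Since $\Omega$ is convex, comparison with half--spaces and interior estimates give
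\begin{equation}\label{eq:grad}
|\nabla_xh_t^\Omega(x,y)|\le Ct^{-(n+1)/2}e^{-c|x-y|^2/t}.
\end{equation}

\begin{lemma}[localization]\label{le:loc}
For $w\in L^2(\Omega)$ we have $\calL^\gamma w=\A w+\mathcal Rw$ in $\mathcal D'(\Omega)$, where $\|\mathcal Rw\|_{C^j(\omega)}\le C_{j,\omega}\|w\|_{L^1(\Omega)}$ for all $j$ and all $\omega\Subset\Omega$. If $w$ has compact support in $\Omega$, then $\mathcal Rw$ is Lipschitz on $\bar\Omega$.
\end{lemma}
\begin{proof}
For $\gamma=1$ take $\mathcal R=0$. Otherwise, \eqref{eq:bala} applied to test functions shows that $\mathcal R$ has the kernel $-c_\gamma\int_0^\infty e_t(x,y)t^{-1-\gamma}dt$, where $e_t(x,y)=h_t(x-y)-h^\Omega_t(x,y)$. The maximum principle in $y$ gives $0\le e_t\le C_\omega\min\{1,t^2\}$ for $x\in\omega$ and $y\in\Omega$. Extended by zero to $t\le0$, this function is caloric in $(x,t)$. Its $x$--derivatives therefore obey the same bound on smaller sets. The last assertion follows from \eqref{eq:grad}.
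\end{proof}

In the rest of this section $s>1/2$, so that $2<m<4$.

\subsection{A Caccioppoli inequality}

\begin{lemma}[Caccioppoli inequality]\label{le:cacc}
Let $u\in L^\infty(\R^n)\cap H^\gamma_{\rm loc}(B_2)$ with $\A u\in L^1_{\rm loc}(B_2)$. If $u\,\A u\le d_1-d_2$ in $B_2$, where $d_1,d_2\ge0$, then
\[
\|u\|_{H^\gamma(B_1)}^2+\int_{B_1}d_2\le C\Big(\|u\|_*^2+\int_{B_2}d_1\Big).
\]
\end{lemma}
\begin{proof}
Let $R_j=\frac32-2^{-j-1}$. Let $\eta_j$ be a standard cutoff that equals one on $B_{R_j}$ and is supported in $B_{(R_j+R_{j+1})/2}$. With $w=\eta_{j+1}u$,
\[
\int\eta_j^2u\,\A u=\|\eta_ju\|_{\dot H^\gamma}^2-\langle[\A,\eta_j]w,\eta_ju\rangle+\int\eta_j^2u\,\A(u-w).
\]
The commutator maps $H^{\gamma-1}$ into $H^{-\gamma}$, and \eqref{eq:kernel} bounds the last term. By Young's inequality, $Y_j=\|\eta_ju\|_{H^\gamma}^2+\int\eta_j^2d_2$ satisfies
\[
Y_j\le C\int_{B_2}d_1+C_1^{j+1}\big(\|w\|_{H^{\gamma-1}}^2+\|u\|_*^2\big).
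\]
Splitting frequencies at $T\ge1$ gives $\|w\|_{H^{\gamma-1}}^2\le T^{-2}\|w\|_{H^\gamma}^2+CT^{n+m}\|w\|_{L^1}^2$. The choice $T^2=C_1^{j+1}/\eps$ yields
\[
Y_j\le\eps Y_{j+1}+C_\eps C_2^j\Big(\|u\|_*^2+\int_{B_2}d_1\Big),
\]
with $C_2$ independent of $\eps$. The sequence $Y_j$ grows at most geometrically, with a ratio that depends only on $n$ and $s$. We conclude by iterating with $\eps$ small.
\end{proof}

\subsection{A mean value formula}

\begin{lemma}[mean value formula]\label{le:mv}
There is a radially decreasing probability density $\phi$ on $\R^n$ such that, with $\phi_r=r^{-n}\phi(\cdot/r)$,
\begin{equation}\label{eq:phi}
c(1+|y|)^{m-n-4}\le\phi(y)\le C|y|^{m-n-4},\qquad \phi_{Rr}\le CR^{4-m}\phi_r\quad(R\ge1).
\end{equation}
Moreover, if $v\in C^2_c(\R^n)$, $\A v\in L^\infty(\R^n)$ and $v(x)=\Delta v(x)=0$, then
\begin{equation}\label{eq:mv}
\phi_r*\A v(x)=c_\gamma\int_{r^2}^\infty h_t*v(x)\,\frac{dt}{t^{1+\gamma}} .
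\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi(\lambda)=c_\gamma\int_\lambda^\infty(e^{-t}-1+t)t^{-1-\gamma}dt$, so that $\Phi(0)=1$. Since $\gamma>1$, the function
\[
-\Phi'(\lambda)=c_\gamma\lambda^{1-\gamma}\int_0^1(1-\tau)e^{-\tau\lambda}\,d\tau
\]
is a product of Laplace transforms of nonnegative functions. Hence $\Phi(\lambda)=\int_0^\infty e^{-t\lambda}\rho(t)\,dt$ with
\[
\rho(t)=\frac{c_\gamma}{\Gamma(\gamma-1)\,t}\int_0^{\min\{1,t\}}(1-\tau)(t-\tau)^{\gamma-2}\,d\tau .
\]
This function is comparable to $t^{\gamma-2}/(1+t)$. In particular, $R^{-2}\rho(t/R^2)\le CR^{4-m}\rho(t)$ for $R\ge1$. Therefore $\phi=\int_0^\infty h_t\,\rho(t)\,dt$ satisfies \eqref{eq:phi}, and $\hat\phi(\xi)=\Phi(|\xi|^2)$. Comparing Fourier transforms, we obtain
\[
\phi_r*\A v=c_\gamma\int_{r^2}^\infty(h_t*v-v-t\Delta v)\frac{dt}{t^{1+\gamma}} .
\]
Both sides are continuous, and evaluation at $x$ gives \eqref{eq:mv}.
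\end{proof}

\begin{lemma}[approximation by cubic polynomials]\label{le:camp}
Let $v\in C^2_c(\R^n)$ with $\A v\in L^\infty(\R^n)$, and let $\beta\in\R$. Set $V(y)=r^{-m}v(x+ry)$ and $N=\phi_r*|\A v+\beta|(x)$. There is a polynomial $Q$ of degree at most three such that, for all $R\ge1$,
\begin{align}
\Big(\fint_{B_R}|V-Q|^q\Big)^{1/q}&\le CNR^4,\label{eq:camp}\\
\|\nabla(V-Q)\|_{L^\infty(B_R)}&\le C_R\big(N+\|\A v+\beta\|_{L^\infty(B_{2Rr}(x))}\big).\label{eq:lip}
\end{align}
\end{lemma}
\begin{proof}
Let $F=\A V+\beta$, so that $N=\int\phi|F|$. Let $\chi\in C_c^\infty(\R^n)$ equal one near the origin, and define $V_0$ by $\hat V_0=\chi\hat V$. Then $V-V_0=k_1*F$ and $D^4V_0=k_2*F$, where $\hat k_1=(1-\chi)|\xi|^{-m}$ and $\hat k_2=\chi\,\xi^{\otimes4}|\xi|^{-m}$. The constant $\beta$ does not contribute, because both kernels have integral zero. The functions $k_1$ and $\nabla k_1$ are $O(|y|^{1-n})$ and decay rapidly, so they belong to $L^1\cap L^q$. Moreover, $|k_2|\le C(1+|y|)^{m-n-4}$. If $Q$ is the cubic Taylor polynomial of $V_0$ at the origin, then \eqref{eq:phi} gives \eqref{eq:lip}, and \eqref{eq:camp} for $R=1$.

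The same argument at scale $2^j$ gives polynomials $Q_j$, with $Q_0=Q$, such that
\[
\Big(\fint_{B_{2^j}}|V-Q_j|^q\Big)^{1/q}\le C2^{jm}\int\phi_{2^j}|F|\le C2^{4j}N .
\]
Thus $|Q_{j+1}-Q_j|\le C2^{4j}2^{3(i-j)}N$ on $B_{2^i}$ for $j<i$. Summation in $j$ proves \eqref{eq:camp}.
\end{proof}

\section{The fractional optimal control problem}\label{sec:ocp}

\subsection{First order optimality conditions}

Since $\calL^{-s}$ is injective, the reduced cost is strictly convex, and there is a unique optimal control for each $\sigma\ge0$. The adjoint state $p_\sigma$ solves
\begin{equation}\label{eq:adj}
\calL^{\gamma}p_\sigma=z_\sigma-f .
\end{equation}
For $\sigma>0$, optimality is equivalent to $z_\sigma=\Proj_{[a,b]}\big(-\sigma^{-1}\sign(p_\sigma)(|p_\sigma|-\nu)^+\big)$; see \cite[section 3.1]{OS}. For $\sigma=0$ we write $\bar p=p_0$. The same convex analysis gives the necessary and sufficient conditions
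\begin{equation}\label{eq:opt}
\begin{gathered}
\bar z=b\ \text{ if }\bar p<-\nu,\qquad \bar z=0\ \text{ if }|\bar p|<\nu,\qquad \bar z=a\ \text{ if }\bar p>\nu,\\
\bar z\in[0,b]\ \text{ if }\bar p=-\nu,\qquad \bar z\in[a,0]\ \text{ if }\bar p=\nu .
\end{gathered}
\end{equation}
By \eqref{eq:grad}, the functions $p_\sigma$ are bounded and equicontinuous on $\bar\Omega$, and they vanish on $\partial\Omega$.

We need three stability estimates. If $\bar p'$ corresponds to a second datum $f'$, which may be any element of $\HH^{-\gamma}(\Omega)$, then
\begin{equation}\label{eq:stab}
\|\bar p-\bar p'\|_{\HH^\gamma}\le\|f-f'\|_{\HH^{-\gamma}},\qquad
\|p_\sigma-\bar p\|_{\HH^\gamma}\le C\sigma^{1/2}.
\end{equation}
The first estimate follows from the monotonicity of \eqref{eq:opt}. For the second, note that $\frac12\|p_\sigma-\bar p\|_{\HH^\gamma}^2$ is at most the difference of the values of $J_0$ at $z_\sigma$ and $\bar z$, which is at most $\frac\sigma2\|\bar z\|_{L^2}^2$. Finally, $\calL^{-s}$ maps $L^r$ into $L^\infty$ for $r>\max\{2,n/2s\}$. Interpolating $\|\calL^sw\|_{L^r}$ gives
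\begin{equation}\label{eq:interp}
\|w\|_{L^\infty}\le C\|w\|_{\HH^\gamma}^{2/r}\|\calL^\gamma w\|_{L^\infty}^{1-2/r}.
\end{equation}

\subsection{Regularity estimates for $s\le1/2$}

The next proof adapts the $L^1$ contraction of Brezis and Strauss \cite{BS}. Sparsity keeps the control away from $\partial\Omega$.

\begin{theorem}[bounded variation]\label{thm:BV}
Let $s\le1/2$ and let $f$ be Lipschitz. Then $\sup_{\sigma\ge0}|Dz_\sigma|(\Omega)<\infty$. If in addition $a<f<b$, then $-f^-\le\bar z\le f^+$.
\end{theorem}
\begin{proof}
By equicontinuity, all $z_\sigma$ vanish outside one compact set $\omega\subset\Omega$. Take $\eta,\chi\in C_c^\infty(\Omega;[0,1])$ with $\eta=1$ on an open set $U\supset\omega$ and $\chi=1$ near $\supp\eta$. Let $\sigma>0$ and $w=\chi p_\sigma$. By Lemma~\ref{le:loc}, $\A w=z_\sigma-g$ near $\supp\eta$, with $g$ Lipschitz. By interior regularity, $w$ is Lipschitz away from $\omega$. Both bounds are uniform in $\sigma$.

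Write $\delta_yw=w(\cdot+y)-w$ for small $y$. Since $z_\sigma$ is a nonincreasing function of $p_\sigma$, we have $\sign(\delta_yw)\,\delta_yz_\sigma=-|\delta_yz_\sigma|$ on $\supp\eta$. Kato's inequality $\A|u|\le\sign(u)\A u$ holds because $\gamma\le1$ \cite{CC}. It yields
\[
\int\eta|\delta_yz_\sigma|\le\int\eta|\delta_yg|-\int|\delta_yw|\,\A\eta\le C|y|,
\]
since $\A\eta\ge0$ on $U$ and $|\delta_yw|\le C|y|$ outside $U$. The case $\sigma=0$ follows by lower semicontinuity, as $z_\sigma\rightharpoonup\bar z$ by \eqref{eq:stab}.

Assume now that $a<f<b$. The semigroup $T_t=\exp(-t\calL^\gamma)$ is sub--Markovian, so
\[
0\le(\calL^\gamma\bar p,(\bar p-\nu)^+)_{L^2(\Omega)}=\int_\Omega(a-f)(\bar p-\nu)^+ .
\]
Thus $\bar p\le\nu$, and likewise $\bar p\ge-\nu$. Hence $|T_t\bar p|\le\nu$, and $\bar z-f=\lim_{t\downarrow0}(\bar p-T_t\bar p)/t$ is nonpositive on $\{\bar p=-\nu\}$ and nonnegative on $\{\bar p=\nu\}$.
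\end{proof}

\section{The localized optimality system}\label{sec:local}

From now on $1/2<s<1$ and $0<\theta<2-2s$. In particular $\theta<\min\{1,4-m\}$. Unless stated otherwise, the constants in this section depend only on $n$, $s$ and $\theta$. It will be essential that they do not depend on $b$.

\begin{definition}[local solution]\label{def:local}
Let $B$ be a ball, $g\in C^\theta(B)$ and $b>0$. A pair $(v,z)$ with $v\in L^\infty(\R^n)$ is a \emph{local solution} in $B$ with data $(g,b)$ if, in $B$,
\[
\A v=z-g,\qquad 0\le z\le b,\qquad z=0\ \text{ on }\{v>0\},\qquad z=b\ \text{ on }\{v<0\}.
\]
Its \emph{singular set} $S$ consists of the points of $B$ with a neighborhood in which $v=0$ and $z$ takes values in a compact subset of $(0,b)$. A point $x\in B\cap\partial S$ is a \emph{Fuller point}, with constants $\kappa,\bar r>0$, if for every $r\le\bar r$ the ball $B_r(x)$ contains two balls of radius $\kappa r$, with $v\ge\kappa br^m$ on one of them and $v\le-\kappa br^m$ on the other.
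\end{definition}

By interior regularity, $v\in C^2(B)\cap H^m_{\rm loc}(B)$. In particular $v=\Delta v=0$ on $B\cap\partial S$. The function $z-g$ is smooth in $S$. The definition is invariant under the scaling $v\mapsto r^{-m}v(x+r\,\cdot)$, under multiplication of $(v,z,g,b)$ by a positive number, and under the reflection
\begin{equation}\label{eq:reflect}
(v,z,g)\mapsto(-v,b-z,b-g).
\end{equation}

We call a local solution in $B_1$ \emph{normalized} if $v\in C_c^2(\R^n)$ and $\A v\in L^\infty(\R^n)$. In that case $K$ denotes a positive number with
\[
K\ge\|\A v\|_{L^1(\R^n)}+\|g\|_{C^\theta(B_1)} .
\]

\begin{lemma}[normalization]\label{le:norm}
Let $(v,z)$ be a local solution in $B_4$, and fix $\eta\in C_c^\infty(B_3)$ with $\eta=1$ on $B_2$. Then $(\eta v,z)$ is a normalized local solution in $B_1$, and one may take $K=C(\|v\|_*+\|g\|_{C^\theta(B_4)})$.
\end{lemma}
\begin{proof}
The new datum is $g+\A((1-\eta)v)$, which is bounded in $C^\theta(B_1)$ by \eqref{eq:kernel}. Since $z\ge0$, testing the equation with a cutoff bounds $z$ in $L^1_{\rm loc}(B_4)\subset H^{-1,q}_{\rm loc}(B_4)$. Hence $v$ is bounded in $H^{m-1,q}_{\rm loc}(B_4)$. If $\tilde\eta\in C_c^\infty(B_4)$ equals one on $B_3$, then
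\[
\A(\eta v)=\eta(z-g)-\eta\A((1-\tilde\eta)v)+[\A,\eta](\tilde\eta v).
\]
This gives the $L^1$ bound on $B_4$, and \eqref{eq:kernel} gives it outside. All terms are bounded functions, because $v\in C^{m-\eps}_{\rm loc}(B_4)$ for every $\eps>0$.
\end{proof}

\subsection{The singular set}

We begin with a criterion for a point to lie in $S$. Energy methods for the vanishing of solutions of higher order equations go back to Bernis \cite{Bernis}. Here the nonlocal tails have to be moved to the right hand side at each scale.

\begin{lemma}[dead core]\label{le:dead}
There is $\eps_0>0$ with the following property. Let $(v,z)$ be a local solution in $B_\varrho(x)$, let $w\in L^\infty(\R^n)$ coincide with $v$ in $B_\varrho(x)$, and let $\mu>0$. If
\[
\mu\le z-\A w\le b-\mu\ \text{ in }B_\varrho(x),\qquad\int\frac{|w(y)|\,dy}{(\varrho+|y-x|)^{n+m}}\le\eps_0\mu,
\]
then $x\in S$.
\end{lemma}
\begin{proof}
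We may assume that $x=0$ and $\varrho=1$. Fix $x'\in B_{1/2}$ and set
\[
r_j=2^{-j-1},\qquad w_j=w\one_{B_{r_j}(x')},\qquad e_j=r_j^{-n-m}\|w_j\|_{L^1}.
\]
By \eqref{eq:kernel}, $|\A(w-w_j)|\le C(\eps_0\mu+\sum_{i<j}e_i)$ in $B_{r_{j+1}}(x')$. If this bound is at most $\mu/2$, then
\begin{equation}\label{eq:dead}
\mu/2\le z-\A w_j\le b-\mu/2\quad\text{in }B_{r_{j+1}}(x').
\end{equation}
The sign conditions then give $w_j\A w_j\le-\frac\mu2|w_j|$ in this ball, and Lemma~\ref{le:cacc}, rescaled, yields $\mu e_{j+2}\le Ce_j^2$. Since $e_0+e_1\le C\eps_0\mu$, induction shows that, for small $\eps_0$, both \eqref{eq:dead} and $e_j\le C\eps_0\mu2^{-j}$ hold for all $j$. Thus $v(x')=0$, and so $v=0$ in $B_{1/2}$. For $x'=0$ we now have $w_0=0$, and \eqref{eq:dead} shows that $0\in S$.
\end{proof}

For a normalized solution, $x\in B_{1/2}$ and $0<r\le1/2$, we define
\begin{gather*}
M(r)=g(x)+\phi_r*\A v(x),\qquad N(r)=\phi_r*|\A v+g(x)|(x),\\
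E^\pm(r)=r^{-m}h_{r^2}*v^\pm(x),\qquad E=E^++E^- .
\end{gather*}
Both $M$ and $N$ are essentially averages of the control. Indeed, $\A v+g(x)=z+g(x)-g$ in $B_1$, and $\phi_r(y)\le Cr^{4-m}|y|^{m-n-4}$. Hence
\begin{equation}\label{eq:MN}
|M(r)-\phi_r*(z\one_{B_1})(x)|+|N(r)-\phi_r*(z\one_{B_1})(x)|\le CKr^\theta .
\end{equation}
Let $V(y)=r^{-m}v(x+ry)$, so that $E^\pm(r)=\int h_1V^\pm$. The polynomial given by Lemma~\ref{le:camp} with $\beta=g(x)$ satisfies $\|Q\|_{L^1(B_1)}\le C(E+N)$. Therefore
\begin{equation}\label{eq:growth}
\Big(\fint_{B_R}|V|^q\Big)^{1/q}\le C\big(E(r)+N(r)\big)R^4\qquad\forall R\ge1 .
\end{equation}

\begin{lemma}[nondegeneracy]\label{le:nondeg}
For each $L\ge1$ there is $\eps_L\in(0,1)$ such that the following holds for normalized solutions. If $v(x)=\Delta v(x)=0$ and, for some $r\le1/2$ and $\mu>0$,
\[
\mu\le M(r)\le b-\mu,\qquad N(r)\le L\mu,\qquad E(r)+Kr^\theta\le\eps_L\mu,
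\]
then $x\in S$.
\end{lemma}
\begin{proof}
We work in the rescaled variable. Let $w=V\one_{B_1}$ and $H=\A(V-w)$. In $B_1$ we have $z-\A w=g+H$, and $g$ differs from $g(x)$ by at most $Kr^\theta$. By \eqref{eq:kernel} and \eqref{eq:mv},
\[
g(x)+H(0)-M=\int\Big(k(y)\one_{\{|y|>1\}}-c_\gamma\int_1^\infty h_t(y)\frac{dt}{t^{1+\gamma}}\Big)V(y)\,dy .
\]
The kernel is bounded in modulus by $Ch_1$, so $|g(x)+H(0)-M|\le CE$.

Since $m+2>4$, \eqref{eq:kernel} and \eqref{eq:growth} give $|D^2H|\le C(E+N)$ in $B_{1/2}$. Test the identity $H+g(x)=(\A V+g(x))-\A w$ with $\nabla\varphi$, where $\varphi\in C_c^\infty(B_{1/2})$ has integral one. This gives $|\int\varphi\nabla H|\le C(E+N)$, and hence $|\nabla H|\le CL\mu$ in $B_{1/2}$. For small $\eps_L$ and $\varrho=c/L$, it follows that $\mu/2\le z-\A w\le b-\mu/2$ in $B_\varrho$. Finally, $\varrho^{-n-m}\|w\|_{L^1}\le CL^{n+m}\eps_L\mu$. Lemma~\ref{le:dead} thus applies if $\eps_L$ is small enough.
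\end{proof}

\begin{proposition}[singular values]\label{pro:open}
For every local solution, almost every point of $\{0<z<b\}$ belongs to $S$.
\end{proposition}
\begin{proof}
Almost every such point $x$ is a Lebesgue point of $z$ and a density point of $\{v=0\}$, and satisfies $v(x)=\Delta v(x)=0$. We rescale and normalize around $x$. With $\beta=g(x)-z(x)$ we have $\phi_r*|\A v+\beta|(x)\to0$ as $r\downarrow0$. For small $r$, $V$ vanishes on half of $B_1$, so \eqref{eq:camp} forces $Q\to0$ and then $E(r)\to0$. Since $M(r)$ and $N(r)$ tend to $z(x)\in(0,b)$, Lemma~\ref{le:nondeg} applies.
\end{proof}

\subsection{The junction}

\begin{theorem}[one--scale criterion for chattering]\label{thm:local}
There are $C_0,\kappa,r_*>0$, depending only on $n$, $s$ and $\theta$, with the following property. Let $(v,z)$ be a normalized local solution and let $x\in B_{1/2}\cap\partial S$. Assume that, for some $r_0,r_1\le r_*$,
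\begin{equation}\label{eq:crit}
\fint_{B_{r_0}(x)}z>C_0Kr_0^\theta,\qquad\fint_{B_{r_1}(x)}(b-z)>C_0(K+b)r_1^\theta .
\end{equation}
Then there is $\bar r>0$ such that all points of $\partial S$ near $x$ are Fuller points with constants $\kappa$ and $\bar r$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:crit} is open in $x$. It thus suffices to treat $x$ itself, with a radius $\bar r$ that depends only on $n,s,\theta,r_0,r_1,K$ and $b$. Since $v(x)=\Delta v(x)=0$, we may differentiate \eqref{eq:mv} to obtain
\begin{equation}\label{eq:ode}
-rM'(r)=2c_\gamma\big(E^+(r)-E^-(r)\big).
\end{equation}
We proceed in four steps.

\step1 We claim that there are $c_0\in(0,1/2)$ and $c_1,C_1,r_*>0$ such that, for $r\le r_*$,
\begin{equation}\label{eq:repel}
C_1Kr^\theta\le M(r)\le c_0b\quad\Longrightarrow\quad-rM'(r)\ge c_1M(r).
\end{equation}
If $C_1$ is large, then $Kr^\theta\le\eps_2M/2$, and by \eqref{eq:MN} both $N$ and $\phi_r*(z\one_{B_1})(x)$ are at most $2M$. Since $x\notin S$, Lemma~\ref{le:nondeg} with $\mu=M$ and $L=2$ shows that
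\[
E\ge\eps_2M/2\ge\eps_2N/4 .
\]
Consequently \eqref{eq:growth} yields the reverse H\"older inequality $(\int h_1|V|^q)^{1/q}\le CE$. On the other hand, $z=b$ on $\{v<0\}\cap B_1$ and $h_{r^2}\le C\phi_r$. Therefore
\[
\int_{\{V<0\}}h_1\le CM/b+Cr\le C(c_0+r_*).
\]
H\"older's inequality gives $E^-\le C(c_0+r_*)^{1-1/q}E$, which is at most $E/4$ if $c_0$ and $r_*$ are small. By \eqref{eq:ode}, $-rM'\ge c_\gamma E\ge c_\gamma\eps_2M/2$. This proves \eqref{eq:repel}.

\step2 If $C_0$ is large, then \eqref{eq:crit}, \eqref{eq:phi} and \eqref{eq:MN} give $M(r_0)>C_1Kr_0^\theta$. Since $z\le b$, \eqref{eq:crit} also gives $C_1Kr_0^\theta<c_0b$. Integrating \eqref{eq:repel} towards smaller radii, we find
\[
M(r)\ge\min\big\{c_0b,\ C_1Kr_0^\theta(r_0/r)^{c_1}\big\}\qquad\forall r\le r_0 .
\]
The reflection \eqref{eq:reflect} replaces $M$ by $b-M$ and $K$ by $K+b$. Hence there is $r_2>0$ such that
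\[
c_0b\le M(r)\le(1-c_0)b\qquad\forall r\le r_2 .
\]
After decreasing $r_2$, we also have $N(r)\le2b$, and $Kr^\theta/b$ is as small as we wish. Lemma~\ref{le:nondeg} with $\mu=c_0b$ and $L=2/c_0$ then gives
\begin{equation}\label{eq:E}
E(r)\ge c_2b\qquad\forall r\le r_2 .
\end{equation}

\step3 Fix $\Lambda>1$ with $c_\gamma c_2\log\Lambda>1$, and let $r\le r_2$. If $E^+<E/4$ on the whole interval $[r/\Lambda,r]$, then \eqref{eq:ode} and \eqref{eq:E} give $M(r)-M(r/\Lambda)>b$. This contradicts Step 2. Thus $E^+(\varrho)\ge E(\varrho)/4$ for some $\varrho\in[r/\Lambda,r]$.

\step4 Let $V$, $E$ and $N$ refer to the scale $\varrho$. Since $N\le2b\le CE$, \eqref{eq:growth} provides a universal $R\ge1$ with $\int_{\{|y|>R\}}h_1|V|\le E/8$. Hence $V(y_0)\ge E/8$ at some $y_0\in\bar B_R$. If $r_2$ is small, then $|\A v+g(x)|\le2b$ on $B_{4R\varrho}(x)$, and \eqref{eq:lip} gives $|\nabla V|\le CE$ on $B_{2R}$. Therefore $V\ge E/16\ge c_2b/16$ on a ball of universal radius around $y_0$. In other words, $B_{2Rr}(x)$ contains a ball of radius $cr$ on which $v\ge cbr^m$. Steps 3 and 4 apply equally to $E^-$, which concludes the proof.
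\end{proof}

Since \eqref{eq:crit} involves only two averages, it is stable under weak convergence.

\begin{proposition}[persistence]\label{pro:persist}
Let $(v_j,z_j)$ be local solutions in a ball $B$ with center $x_0$ and data $(g_j,b_j)$, where $\|v_j\|_*+\|g_j\|_{C^\theta(B)}$ is bounded and $b_j\to b\in(0,\infty]$. Assume that $v_j\to v$ in $L^1(B)$, that $z_j\to z\in L^1_{\rm loc}(B)$ in $\mathcal D'(B)$, and that
\begin{enumerate}
\item[\rm(i)] $x_0\in\supp v$, and every neighborhood of $x_0$ contains a ball in which $v=0$, $z$ is continuous and $0<z<b$;
\item[\rm(ii)] $\liminf_{r\downarrow0}\fint_{B_r(x_0)}z>0$ and, if $b<\infty$, $\limsup_{r\downarrow0}\fint_{B_r(x_0)}z<b$.
\end{enumerate}
Then, for large $j$, $(v_j,z_j)$ has a Fuller point $x_j$, and $x_j\to x_0$.
\end{proposition}
\begin{proof}
Let $B'$ be a ball as in (i), and let $w_j=v_j\one_{B'}$, so that $w_j\to0$ in $L^1$. The functions $z_j-\A w_j=g_j+\A(v_j-w_j)$ are bounded in $C^\theta_{\rm loc}(B')$. They converge to $z$ in $\mathcal D'(B')$, hence locally uniformly. By Lemma~\ref{le:dead}, the center of $B'$ lies in the singular set $S_j$ for large $j$. Since $x_0\in\supp v$, a fixed ball around $x_0$ is not contained in $S_j$ for large $j$. Thus there are points $x_j\in\partial S_j$ with $x_j\to x_0$.

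We rescale and normalize around $x_0$. By Lemma~\ref{le:norm}, $K$ can be chosen independently of $j$. As $z_j\ge0$, we have $\fint_{B_r(x_j)}z_j\to\fint_{B_r(x_0)}z$ for each $r$. By (ii), \eqref{eq:crit} holds for a fixed small radius $r_0=r_1$ and all large $j$. When $b=\infty$, the second inequality in \eqref{eq:crit} only requires that $C_0r_1^\theta<1$.
\end{proof}

\section{Chattering of the optimal control}\label{sec:chatter}

Let $f\in C^\theta(\bar\Omega)$. By \eqref{eq:adj}, \eqref{eq:opt} and Lemma~\ref{le:loc}, the pair $(\bar p+\nu,\bar z)$ is a local solution with data $(f+\mathcal R\bar p,b)$ in every ball $B\Subset\Omega$ in which $\bar p<\nu$. We denote by $S^+$ the union of the corresponding singular sets. Similarly, $(\nu-\bar p,-\bar z)$ is a local solution with bound $|a|$ where $\bar p>-\nu$, and this defines $S^-$. The sets $S^\pm$ are open and have disjoint compact closures in $\Omega$. We put $S=S^+\cup S^-$. The Fuller points of $\bar z$ are those of these local solutions. On the two balls of Definition~\ref{def:local}, $\bar z$ is zero and at a bound, respectively.

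\begin{theorem}[junction theorem]\label{thm:junction}
Let $1/2<s<1$, $0<\theta<2-2s$ and $f\in C^\theta(\bar\Omega)$. Then $\bar z\in\{a,0,b\}$ a.e.\ in $\Omega\setminus S$. Each $x\in\partial S$ satisfies exactly one of the following conditions:
\begin{enumerate}
\item[\rm(D)] there is $\beta\in\{a,0,b\}$ such that $\fint_{B_r(x)}|\bar z-\beta|=O(r^\theta)$ as $r\downarrow0$;
\item[\rm(F)] $x$ is a Fuller point.
\end{enumerate}
In case {\rm(F)}, all points of $\partial S$ near $x$ are Fuller points, with a common $\bar r$ and with $\kappa$ depending only on $n$, $s$ and $\theta$.
\end{theorem}
\begin{proof}
The first assertion is Proposition~\ref{pro:open}. Rescale and normalize around $x$. If one of the inequalities in \eqref{eq:crit} fails for all radii, then (D) holds. Otherwise Theorem~\ref{thm:local} applies. The two balls of Definition~\ref{def:local} show that (F) excludes (D).
\end{proof}

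\begin{remark}[degenerate junctions]\label{re:deg}
Case (D) does occur. Let $z,p\in C_c^\infty(\Omega)$, with $z\not\equiv0$, $0\le z<b$, $|p|\le\nu$, and $p=-\nu$ on $\supp z$. Then $z$ is optimal for the Lipschitz datum $f=z-\calL^\gamma p$.
\end{remark}

\subsection{A one dimensional profile}

To produce Fuller points we use an explicit solution of the problem without control bounds. For $t\in\R$, let
\[
\psi(t)=-\frac1{\Gamma(m+1)}\int_0^t\big((\ell^2-\tau^2)^+\big)^\gamma d\tau,\qquad\zeta=\A\psi+t,
\]
where $\ell=\ell(s)>0$ is determined by $\psi(\ell)=-1$. Thus $\psi\in C^{1+\gamma}(\R)$ is odd, $|\psi|<1$ on $(-\ell,\ell)$, and $\psi=-1$ on $[\ell,\infty)$. We also regard $\psi$ and $\zeta$ as functions on $\R^n$ of the variable $y_n$.

\begin{lemma}[profile]\label{le:profile}
The distribution $\zeta$ is an odd, locally integrable function. It vanishes on $(-\ell,\ell)$. On $(\ell,\infty)$ it is smooth and satisfies $\zeta(t)\ge t$.
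\end{lemma}
\begin{proof}
For every $\gamma>0$ it is known that $(-\Delta)^\gamma((\ell^2-t^2)^+)^\gamma=\Gamma(2\gamma+1)$ in $(-\ell,\ell)$; see \cite{DKK,AJS}. Hence $\zeta'=0$ in this interval, and $\zeta=0$ there by oddness. For $t>\ell$, formula \eqref{eq:kernel} applied to $\psi+1\ge0$ gives $0\le\zeta(t)-t\le C(t-\ell)^{1-\gamma}$, which is locally integrable. Finally, $\A\psi$ is the derivative of the continuous function $-(-\Delta)^{\gamma-1}\psi'$. It therefore has no part supported at $\pm\ell$.
\end{proof}

\subsection{Small sparsity parameters}

Suppose that $a<f<b$. For $s\le1/2$, the $L^1$ cost can only shrink the control, by Theorem~\ref{thm:BV}. For $s>1/2$, an arbitrarily small $L^1$ cost can drive it to both bounds, however large they are.

\begin{theorem}[sparsity creates chattering]\label{thm:small}
Let $1/2<s<1$ and $n\le4$. Let $f\in C^1(\bar\Omega)$ with $a<f<b$ on $\bar\Omega$. Assume that $f(x_0)=0$ and $\nabla f(x_0)=\beta e$ at some $x_0\in\Omega$, where $\beta>0$ and $|e|=1$. Then, for all sufficiently small $\nu>0$, the control $\bar z$ has Fuller points
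\[
x_\nu^\pm=x_0\pm\ell\delta e+o(\delta)\in\partial S^\pm,\qquad\delta=(\nu/\beta)^{1/(4s+1)} .
\]
\end{theorem}
\begin{proof}
We may assume that $x_0=0$ and $e=e_n$. Constants do not depend on $\nu$.

\step1 Since $f$ stays away from the bounds, \eqref{eq:opt} gives $(\bar z-f)\bar p\le C\nu-c|\bar p|$. The left hand side has integral $\|\bar p\|_{\HH^\gamma}^2\ge0$, so $\|\bar p\|_{L^1}\le C\nu$. Hence $g=f+\mathcal R\bar p$ differs from $f$ by $O(\nu)$ in $C^1(B_{2r_0})$, for a fixed ball $B_{2r_0}\Subset\Omega$. For small $\nu$ it follows that $\bar p\,\A\bar p\le C\nu-c|\bar p|$ in this ball.

Let $\omega(r)=\sup_{r'\ge r}\fint_{B_{r'}}|\bar p|$. This is a continuous nonincreasing function with $\omega(r_0)\le C\nu$. Lemma~\ref{le:cacc}, applied at all scales between $r$ and $r_0$, gives
\[
\omega(r)\le C\nu+Cr^{-m}\omega(r)^2\qquad\forall r\le r_0 .
\]
Since $\nu\delta^{-m}\to0$, a continuity argument yields $\omega(\delta)\le C\nu$.

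\step2 Define
\[
P(y)=\frac{\bar p(\delta y)}\nu,\qquad Z(y)=\frac{\bar z(\delta y)}{\beta\delta},\qquad G(y)=\frac{g(\delta y)}{\beta\delta}.
\]
Then $\A P=Z-G$ in $B_{r_0/\delta}$, $G\to y_n$ in $C^1_{\rm loc}$, and $\fint_{B_R}|P|\le C$ for all $R\ge1$. As $ZP\le0$, Lemma~\ref{le:cacc} bounds $P$ in $H^\gamma_{\rm loc}$.

Let $\chi$ be a cutoff that equals one on $B_{4R}$, and let $u$ be a difference quotient of $\chi P$ with step at most $R$. Then $\|u\|_{L^1}\le C_R$, and the monotonicity of \eqref{eq:opt} gives $u\A u\le C_R|u|$ in $B_{2R}$. A second application of Lemma~\ref{le:cacc} bounds $P$ in $H^{1+\gamma}_{\rm loc}$. Now $1+\gamma>2\ge n/2$. Thus every sequence $\nu\to0$ has a subsequence along which $P\to P_0$ locally uniformly and in $\|\cdot\|_*$. Moreover $|P_0|\le1$. Otherwise $Z$ would equal $a/(\beta\delta)$ or $b/(\beta\delta)$ on a fixed ball, whereas $Z=\A P+G$ converges in $\mathcal D'$.

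\step3 We show that $P_0=\psi$. Let $W=P-\psi$. Since $|\psi|\le1$, we have $ZW\le0$. Lemma~\ref{le:profile} then gives
\[
W\A W\le-|\zeta||W|+2|\zeta|(|P|-1)^++|W||G-y_n| .
\]
The last two terms tend to zero in $L^1_{\rm loc}$. Set $W_0=P_0-\psi$ and $\alpha(R)=\sup_{R'\ge R}\fint_{B_{R'}}|W_0|$, which is bounded for $R\ge1$. We apply Lemma~\ref{le:cacc} at scale $R$ and pass to the limit:
\[
\fint_{B_R}W_0^2+R^m\fint_{B_R}|\zeta||W_0|\le C\alpha(R)^2 .
\]
Outside the strip $\{|y_n|\le\ell\}$ we use that $|\zeta|\ge\ell$. Inside it we use the Cauchy--Schwarz inequality. This gives $\fint_{B_R}|W_0|\le CR^{-1/2}\alpha(R)$ for all $R\ge1$. Hence $\alpha(R)\le CR^{-1/2}\alpha(R)$, and $W_0=0$.

\step4 Consequently, as $\nu\to0$, $P\to\psi$ locally uniformly and $Z\to\zeta$ in $\mathcal D'$. For small $\nu$ we have $P<1$ in $B_\ell(\ell e_n)$. There $(P+1,Z)$ is a local solution with data $(G,b/(\beta\delta))$. By Lemma~\ref{le:profile}, the limit $(\psi+1,\zeta)$ satisfies the assumptions of Proposition~\ref{pro:persist}, with infinite bound. This yields $x_\nu^+$. The point $x_\nu^-$ is obtained symmetrically.
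\end{proof}

\subsection{Generic data}

We now fix $\nu$, $a$ and $b$. Let $X$ be the closure of $C^\infty(\bar\Omega)$ in $C^\theta(\bar\Omega)$; it contains $C^{\theta'}(\bar\Omega)$ for every $\theta'>\theta$. Let $\mathcal N\subset X$ be the set of data whose optimal control is not bang--off--bang. Let $\mathcal F\subset\mathcal N$ be the set of those whose optimal control has a Fuller point.

\begin{theorem}[generic chattering]\label{thm:generic}
Let $n\ge1$, $1/2<s<1$ and $0<\theta<2-2s$. Then $\mathcal F$ is nonempty, open in $X$, and dense in $\mathcal N$. In particular, for an open and dense set of data in $X$, the optimal control either is bang--off--bang or has a Fuller point.
\end{theorem}
\begin{proof}
We proceed in three steps.

\step1 Let $f_j\to f$ in $X$. By \eqref{eq:stab} and \eqref{eq:interp}, the adjoint states converge uniformly, and so the controls converge in $\mathcal D'(\Omega)$. A Fuller point satisfies (i) and (ii) of Proposition~\ref{pro:persist}. Hence $\mathcal F$ is open. By Theorem~\ref{thm:junction}, $f\in\mathcal N$ if and only if $S\ne\emptyset$. The first paragraph of the proof of Proposition~\ref{pro:persist} thus shows that $\mathcal N$ is open. It is nonempty by Remark~\ref{re:deg}. It remains to prove that every smooth $f\in\mathcal N\setminus\mathcal F$ lies in the closure of $\mathcal F$.

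\step2 We first perturb $f$ so that $\bar p$ and the control are both constant on a ball. Choose a ball in $S$ that touches $\partial S$ at a point $x_0$. By Theorem~\ref{thm:junction}, (D) holds at $x_0$ with an exponent $\theta'\in(\theta,2-2s)$. We assume that $x_0\in\partial S^+$ and $\beta=0$. The other cases follow by a change of sign and by \eqref{eq:reflect}.

For small $r$ there is a ball $B_{2r}(y_r)\subset S$ with $|y_r-x_0|=2r$. We normalize around $x_0$; the resulting $g$ is Lipschitz. The density $\phi$ is radially decreasing and has a finite moment of order $\theta'$, so (D) and \eqref{eq:MN} give $N(r)\le Cr^{\theta'}$. The rescaled function $V$ vanishes on a ball of radius two contained in $B_4$. By \eqref{eq:camp}, it follows that $\fint_{B_R}|V|\le Cr^{\theta'}R^4$ for $R\ge1$. On the concentric unit ball, \eqref{eq:kernel} now gives $|D^2\A V|\le Cr^{\theta'}$, while the $L^1$ norm of $\A V+g(x_0)$ is at most $CN(r)$. Interpolating and scaling back, we obtain
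\[
|\bar z|+r|\nabla\bar z|\le Cr^{\theta'}\quad\text{in }B_r(y_r).
\]
Let $\eta_r$ be a standard cutoff, supported in $B_r(y_r)$ and equal to one on $B'=B_{r/2}(y_r)$. By \eqref{eq:opt}, $z^\circ=(1-\eta_r)\bar z$ is optimal for $f^\circ=f-\eta_r\bar z$, with the same adjoint state $\bar p$. Moreover, $\|f^\circ-f\|_{C^\theta}\le Cr^{\theta'-\theta}$. In $B'$ we have $z^\circ=0$ and $\bar p=-\nu$. It suffices to show that $f^\circ$ lies in the closure of $\mathcal F$.

\step3 We may assume that $B'$ has center $\ell e_n$ and radius less than $\ell$. Let $\chi\in C_c^\infty(B';[0,1])$ equal one near the center, and set $v_*=\chi(\psi+1)\ge0$ and $z_*=\chi\zeta\ge0$. Then $v_*z_*=0$. By Lemma~\ref{le:loc}, applied to mollifications of $v_*$,
\[
\calL^\gamma v_*=z_*-f_*\ \text{ in }\HH^{-\gamma}(\Omega),\qquad f_*=\chi y_n-[\A,\chi](\psi+1)-\mathcal Rv_* .
\]
Since $\psi\in C^{1+\gamma}$ and the commutator has order $2\gamma-1$, we have $f_*\in C^{2-2s}(\bar\Omega)\subset X$.

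Let $(p^\eps,z^\eps)$ be the adjoint state and optimal control for the datum $f^\circ+\eps f_*$. For small $\eps>0$, the pair $(\bar p+\eps v_*,\,z^\circ+\min\{\eps z_*,b\})$ satisfies \eqref{eq:adj} and \eqref{eq:opt} for the datum $f^\circ+\eps f_*-(\eps z_*-b)^+$. By \eqref{eq:stab}, the function $v^\eps=(p^\eps-\bar p)/\eps$ obeys
\[
\|v^\eps-v_*\|_{\HH^\gamma}\le\|(z_*-b/\eps)^+\|_{\HH^{-\gamma}}\le C\int_\ell^{2\ell}(\zeta(t)-b/\eps)^+\,dt\longrightarrow0 .
\]
Here we used the trace inequality for $H_0^1(\Omega)$ on the hyperplanes $\{y_n=t\}$.

By Step 1, $p^\eps\to\bar p$ uniformly, so $p^\eps<\nu$ in $B'$ for small $\eps$. Therefore $(v^\eps,z^\eps/\eps)$ is a local solution in $B'$ with data $(f_*+\mathcal Rv^\eps,b/\eps)$. It converges to $(v_*,z_*)$ in the sense of Proposition~\ref{pro:persist}, whose assumptions hold by Lemma~\ref{le:profile}. Hence $f^\circ+\eps f_*\in\mathcal F$ for all small $\eps$.
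\end{proof}

\section{Approximation of the optimal control}\label{sec:approx}

If $n\ge2$, the presence of both phases near a point does not by itself imply infinite variation: a single smooth interface has this property. We now use that it holds at all nearby points of $\partial S$, and that $S$ is open. Counting failures of monotonicity along lines, scale by scale, is an idea from quantitative differentiation \cite{CKN}.

\begin{theorem}[lower bounds]\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:junction}, suppose that $\bar z$ has a Fuller point. Then there are $c,C>0$, depending on the problem data, such that
\begin{equation}\label{eq:lower}
|Dw|(\Omega)\ge c\log\frac1{\|\bar z-w\|_{L^1(\Omega)}}-C\qquad\forall w\in BV(\Omega).
\end{equation}
In particular $\bar z\notin BV(\Omega)$. Moreover, for all small $h>0$ and $\sigma>0$,
\begin{equation}\label{eq:lower2}
\sup_{|y|\le h}\|\bar z(\cdot+y)-\bar z\|_{L^1(\R^n)}\ge ch|\log h|,\qquad\|\nabla z_\sigma\|_{L^1(\Omega)}\ge c|\log\sigma| .
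\end{equation}
\end{theorem}
\begin{proof}
We may assume that the Fuller point lies in $\partial S^+$, and we set $v=\bar p+\nu$. We work in a ball around this point in which $\bar p<\nu$ and all points of $\partial S$ are Fuller points with common constants $\bar r$ and $\kappa<1$. We call a ball \emph{off} if $v>0$ on it, and \emph{on} if $v<0$ on it.

\step1 Close to the Fuller point, fix a ball in $S$ and an off ball. For small $r$, join their central halves by at least $cr^{1-n}$ parallel segments, on lines at mutual distance at least $10r$. Slide a ball of radius $r$ along each segment until it first touches $\partial S$. We obtain at least $cr^{1-n}$ points $o\in S$ at distance $r$ from $\partial S$, such that the balls $B_{3r}(o)$ are disjoint.

Fix such a point $o$, and let $\tau=\kappa/8$. We choose three balls in turn.
\begin{itemize}
\item Take $x_1\in\partial S$ with $|x_1-o|=r$, and an off ball $B_{\kappa r}(y_1)\subset B_r(x_1)$.
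\item The segment $[o,y_1]$ contains a point $x_2\in\partial S$. Take an on ball $B_{\kappa\tau r}(y_2)\subset B_{\tau r}(x_2)$.
\item The segment $[o,y_2]$ contains a point $x_3\in\partial S$. Take an off ball $B_{\kappa\tau^2r}(y_3)\subset B_{\tau^2r}(x_3)$.
\end{itemize}
All the points $x_i$ and $y_i$ are at distance between $r$ and $2r$ from $o$. By similar triangles, the ray from $o$ through $y_3$ passes within $2\tau^2r=\kappa\tau r/4$ of $y_2$. It thus passes within $2\tau r$ of $x_2$, and within $4\tau r=\kappa r/2$ of $y_1$. Since $|x_3-y_2|\ge\kappa\tau r$ and $|x_2-y_1|\ge\kappa r$, it approaches $y_3$, $y_2$, $y_1$ in this order.

Hence $B_{3r}(o)$ contains three balls of radius $\kappa'r$, $\kappa'=\kappa\tau^2$, with collinear centers, which are off, on and off in this order. We call them a \emph{triple} of scale $r$. On these balls $|v|\ge cr^m$. With respect to the invariant measure on the lines of $\R^n$, the lines that meet the central halves of all three balls have measure at least $cr^{n-1}$. For $n=1$ there is one line, of measure one.

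\step2 Let $r_j=(\kappa'/7)^j$, and let $j_0$ be so large that Step 1 applies for $j\ge j_0$. We claim that there is $\eps>0$ with the following property. Let $w\in BV(\Omega)$. If, for $j_0\le j\le j_1$, the set $\{|w-\bar z|>b/4\}$ meets each ball of each triple of scale $r_j$ in measure at most $\eps r_j^n$, then
\begin{equation}\label{eq:count}
|Dw|(\Omega)\ge c(j_1-j_0).
\end{equation}

Call a line \emph{good} for a triple if it meets the three central halves and each of the three chords contains a set of positive length on which $|w-\bar z|\le b/4$. These chords have length at least $\kappa'r_j$. By Fubini's theorem, the good lines have measure at least $cr_j^{n-1}-C\eps r_j^{n-1}\ge cr_j^{n-1}$ if $\eps$ is small.

Fix a line on which $w$ has bounded variation. For each triple for which this line is good, mark on each chord a continuity point of $w$ at which $|w-\bar z|\le b/4$. This gives a high point, where $w\ge3b/4$, between two low points, where $w\le b/4$. Assign to the triple the interval $I$ between the two marked low points that are adjacent to its high point. No low point lies in an on ball, so $\kappa'r_j\le|I|\le6r_j$. Moreover $I\subset B_{3r_j}(o)$. Different triples therefore receive different intervals. These intervals do not overlap, and $w$ has variation at least $b$ on each of them.

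We integrate over all lines, using the slicing formula for $BV$ functions \cite[section 3.11]{AFP}. Each scale contributes at least $c\,r_j^{1-n}r_j^{n-1}$, which proves \eqref{eq:count}.

\step3 By Chebyshev's inequality, Step 2 applies whenever $\|\bar z-w\|_{L^1}\le\eps br_{j_1}^n/4$. This proves \eqref{eq:lower}.

Let $\omega(h)$ be the supremum in \eqref{eq:lower2}, and let $w$ be a mollification of $\bar z$ at scale $h$. Then $\|\bar z-w\|_{L^1}\le\omega(h)$ and $|Dw|(\Omega)\le C\omega(h)/h$. Either $\omega(h)\ge h^{1/2}$, or \eqref{eq:lower} gives $\omega(h)\ge ch|\log h|$.

Finally, \eqref{eq:stab} and \eqref{eq:interp} give $\|p_\sigma-\bar p\|_{L^\infty}\le C\sigma^\alpha$ for some $\alpha\in(0,1)$. By the projection formula, $z_\sigma=\bar z$ on all triples with $r_j^m\ge C\sigma^\alpha$. Estimate \eqref{eq:count} with $w=z_\sigma$ concludes the proof.
\end{proof}

By \eqref{eq:lower}, if $\bar z$ has a Fuller point, then discrete controls that converge to it in $L^1(\Omega)$ at an algebraic rate in the mesh size $h$ have total variation at least $c|\log h|$ for small $h$, whatever the scheme. We close with the threshold announced in the introduction.

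\begin{corollary}[sharp threshold]
Let $n\ge1$, $s\in(0,1)$, $\nu>0$ and $a<0<b$. The optimal control $\bar z$ belongs to $BV(\Omega)$ for every $f\in C^\infty(\bar\Omega)$ if and only if $s\le1/2$.
\end{corollary}
\begin{proof}
For $s\le1/2$ this is Theorem~\ref{thm:BV}. For $s>1/2$, the set $\mathcal F$ of Theorem~\ref{thm:generic} is nonempty and open in $X$, so it contains smooth data. Theorem~\ref{thm:lower} applies to them.
\end{proof}

\end{document}
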